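\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\isun}{i\,su(N)}
\newcommand{\e}{\epsilon}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\jz}{\langle z\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\bproof}{\noindent{\bf Proof} }
\newcommand{\eproof}{\hfill\ensuremath{\square}\medskip}

\begin{document}

\title{Non-singular pulses for all controllable $N$-level systems: an entire function approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-singular pulses for all controllable $N$-level systems}
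\institute{}
\maketitle

\begin{abstract}
The analysis of quantum control landscapes rests on the hypothesis that the map from the control field to the propagator is non-singular. For closed $N$-level systems driven by one real field, we prove that controllability implies this hypothesis at every nonzero field of finite energy that extends to an entire function of finite order. Such fields include all band-limited pulses of finite energy and all finite sums of Gaussian wave packets. There is no condition on the amplitude or on the control time, and no genericity assumption on the system or the field. Consequently, on a Hilbert space of such pulses that is continuously and densely embedded in $L^2(0,T)$, the zero field is the only possible trap for an observable. Also, almost any $2N^2-3$ points of the trajectory of one such pulse are dipole independent way-points. In contrast, every finite sum of sinusoids is singular for some controllable system, and so is the hyperbolic secant pulse.
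\keywords{quantum control \and singular control \and control landscape \and band-limited pulse \and entire function}
\subclass{81Q93 \and 93B05 \and 30D15 \and 34M10}
\end{abstract}

\section{Introduction}

Shaped electromagnetic pulses are the basic tool for steering quantum systems, and good pulses are usually found by local search. The success of such searches is commonly explained by the structure of the control landscape, that is, of the yield viewed as a function of the field~\cite{RHR,HR}.

Consider a system with $N\ge2$ levels, free Hamiltonian $H_0$ and dipole moment $\mu$, driven by a real field $\e(t)$. Its propagator solves
\begin{equation}\label{eq:prop}
i\,U'(t)=\big(H_0-\e(t)\mu\big)U(t),\qquad U(0)=I_N .
\end{equation}
The matrices $H_0$ and $\mu$ are Hermitian, not necessarily real. Their traces only affect a global phase, so we take both in the space $\isun$ of traceless Hermitian matrices. Then $U(t)\in SU(N)$. Let $\LL$ be the Lie algebra generated by $iH_0$ and $i\mu$. The system is \emph{controllable} when
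\begin{equation}\label{eq:cont}
\LL=su(N).
\end{equation}
For an initial density matrix $\rho_0$, an observable $O$ and a final time $T>0$, the yield to be maximized is
\begin{equation}\label{eq:J}
J(\e)=\Tr\big(U(T)\rho_0U(T)^*O\big).
\end{equation}
A \emph{trap} is a local maximum of $J$ that is not a global one.

The right-hand side of~\eqref{eq:J} has no traps as a function of $U(T)\in SU(N)$. To transfer this fact to the fields, one needs the \emph{control map} $\e\mapsto U(T)$ to have a surjective differential. A variation $\delta\e$ produces
\begin{equation}\label{eq:diff}
\delta U(T)=iU(T)\int_0^T\delta\e(t)\,\hmu(t)\,dt,\qquad \hmu(t)=U(t)^*\mu U(t).
\end{equation}
The field is therefore called \emph{non-singular} on $[0,T]$ if the matrices $\hmu(t)$, $0\le t\le T$, span $\isun$, and \emph{singular} otherwise. The subject of this paper is the extent to which controllability alone forces a field to be non-singular.

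\section{Motivation: from controllability to non-singularity}

Early landscape analyses took non-singularity to be a consequence of~\eqref{eq:cont}. For arbitrary fields it is not. Constant fields are singular~\cite{Wu}, and they can be second order traps~\cite{PT} or attractive suboptimal critical points~\cite{dFS}. The two-level case is treated in~\cite{PI}, and simulations suggest that singular fields rarely obstruct a search~\cite{Riviello}. Deciding for which fields and systems the hypothesis holds is stated as an open problem in~\cite{AR}. It is still an assumption in the recent convergence theory of~\cite{Wiedmann}.

The positive results that we know in arbitrary dimension are of two kinds. The first kind concerns generic data. Generic smooth controls are non-singular for a given strongly accessible analytic system~\cite{Sontag92,Coron}, and there are smooth inputs that are universal for the related problem of identification~\cite{SW}. Long random fields that produce Haar distributed propagators are almost surely non-singular~\cite{AR}. An argument that almost all systems are trap-free is given in~\cite{RRW} and disputed in~\cite{Zhdanov}. Statements of this kind say nothing about a prescribed pulse acting on a prescribed system. This matters, because an optimization steers the field towards critical points, which are not generic.

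The second kind is due to Ho, Rabitz and Turinici~\cite{HRT}, and is our starting point. They showed that a field is non-singular once its trajectory has visited a suitable finite list of \emph{way-points} in $SU(N)$. They also showed that the list can be chosen independently of $\mu$, with a view to a procedure that secures non-singularity when the dipole is unknown. One still has to steer the system through the list, and the field that does so depends on the system.

We show that no steering is needed: the usual pulse shapes are already non-singular, for all controllable systems at once. Theorem~\ref{th:main} proves this for every nonzero field of finite energy that extends to an entire function of finite order, and for many fields that do not decay. Theorem~\ref{th:sharp} shows that neither the finite energy condition nor the analyticity in the whole plane can simply be dropped. Theorems~\ref{th:land} and~\ref{th:way} draw the consequences for landscapes and way-points.

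The proof has two parts. A singular field gives rise to an orthogonal projector that evolves with the system and is a rational function of $\e$ and its derivatives. This step is standard in differential Galois theory~\cite{vdPS}, where equations with matrix $A+tB$ and specially chosen generators $A,B$ are known to realize semisimple groups~\cite{MS}. The main work is to show that such a projector must commute with the dynamics, and for this we study its growth in complex time. Slowly growing solutions of linear equations with entire coefficients are a classical topic for scalar second order equations~\cite{Frei,Gundersen}. Here the order is arbitrary, and the argument relies on unitarity along the real axis.

\section{System independent non-singular fields}

We write $z=t+iy$ and $\jz=1+|z|$. An \emph{entire field} is an entire function $\e$ that is real on $\RR$ and has finite order, so that $|\e(z)|\le C\exp(|z|^\nu)$ for some $C,\nu$. It is called
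\begin{itemize}
\item a \emph{pulse} if $\int_\RR\e(t)^2dt<\infty$;
\item \emph{tempered} if $|\e(t)|\le C\langle t\rangle^m$ on $\RR$ for some integer $m\ge0$;
\item \emph{persistent} if it is constant, or if it has exponential type $\sigma>0$ and there are $c,Y>0$ such that
\begin{equation}\label{eq:pers}
|\e(t+iy)|\ge c\,e^{\sigma|y|}\qquad\text{for all }t\in\RR,\ |y|\ge Y .
\end{equation}
\end{itemize}
Finite sums of sinusoids are persistent. Pulses form a vector space. By Fourier inversion, it contains every real $\e\in L^2(\RR)$ whose Fourier transform satisfies
\begin{equation}\label{eq:spec}
\int_\RR|\widehat\e(\omega)|^2e^{c|\omega|^\alpha}d\omega<\infty\qquad\text{for some }c>0,\ \alpha>1 .
\end{equation}
Thus it contains the band-limited signals of finite energy and the Gaussian filtered signals used to model hardware~\cite{Motzoi}. It also contains the fields
\[
\e(t)=\sum_{k=1}^n a_k\,e^{-(t-t_k)^2/\tau_k^2}\cos(\beta_kt^2+\omega_kt+\phi_k),
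\]
which include the customary initial fields of landscape simulations, see e.g.~\cite{CHR}. The system feels only the restriction of $\e$ to $[0,T]$; the conditions above concern the analytic continuation of that restriction.

\begin{thm}\label{th:main}
Assume~\eqref{eq:cont}. Let $\e$ be a nonzero pulse or, more generally, a tempered entire field that is not persistent. Let $I\subset\RR$ be any nonempty open interval.
\begin{enumerate}
\item[(i)] For every nonzero $M\in\isun$, the matrices $U(t)^*MU(t)$, $t\in I$, span $\isun$. In particular, $\e$ is non-singular on $[0,T]$ for every $T>0$.
\item[(ii)] If a real polynomial in the real and imaginary parts of the matrix entries vanishes at $U(t)$ for all $t\in I$, then it vanishes on $SU(N)$.
\end{enumerate}
\end{thm}

\begin{rem}
Besides pulses, the theorem covers non-constant polynomials, such as the linear sweep $\e(t)=t$. It covers every tempered entire field that is not of exponential type, such as the chirp $\cos t^2$ and the ramp $\operatorname{erf}t$.
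\end{rem}

\begin{rem}
By (i), the expectation of any one nonzero traceless observable, recorded over any time interval, determines $\rho_0$ when the system and the field are known. For almost all sufficiently long random fields, a statement of this type was obtained in~\cite{Yang}.
\end{rem}

We first record a derivative estimate that will be used several times.

\begin{lemma}\label{lem:markov}
Let $f$ be entire with $|f(z)|\le C\exp(|z|^\nu)$, $\nu\ge1$, and let $k\ge1$. There is $C_k$ with the following property. If $E$ is an arc in the closed unit disc centred at $z$ that joins $z$ to the boundary of the disc, then
\[
|f^{(k)}(z)|\le C_k\jz^{2k\nu}\Big(1+\max_E|f|\Big).
\]
\end{lemma}
\bproof
On the disc of radius $4$ about $z$ we have $|f|\le\exp(C'\jz^\nu)$. By Cauchy's estimates, a Taylor polynomial $f_d$ at $z$ of some degree $d$, with $k\le d\le C''\jz^\nu$, satisfies $|f-f_d|\le1$ on the unit disc about $z$. Pommerenke's inequality~\cite{Pom} states that
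\[
\max_E|g'|\le\frac{e\,d^2}{2\operatorname{cap}E}\max_E|g|
\]
for a polynomial $g$ of degree at most $d$ and a connected compact set $E$ of positive logarithmic capacity. Here $\operatorname{cap}E\ge\frac14\operatorname{diam}E\ge\frac14$. Apply the inequality $k$ times and use $f^{(k)}(z)=f_d^{(k)}(z)$.
\eproof

Let $\cR=\RR[\e,\e',\e'',\dots]$ be the ring of functions generated by the real constants and the derivatives of the field. The following proposition is the core of the paper. It is proved in Section~\ref{sec:key}.

\begin{proposition}\label{pr:key}
Let $A,B$ be real skew-symmetric $n\times n$ matrices and $\e$ a tempered entire field. Let $x:\RR\to\RR^n$ solve
\begin{equation}\label{eq:x}
x'=(A+\e B)x ,
\end{equation}
and suppose that $Qx\in\cR^n$ for some $Q\in\cR$, $Q\not\equiv0$. If $Bx\not\equiv0$, then $\e$ is persistent.
\end{proposition}

\noindent{\bf Proof of Theorem~\ref{th:main}}
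We check first that a nonzero pulse is tempered and not persistent. Its primitive has finite order and is $O(\langle t\rangle^{1/2})$ on $\RR$. Lemma~\ref{lem:markov}, applied to the primitive with $E=[t,t+1]$, shows that $\e$ is tempered. The pulse is not constant. If it has exponential type, then it is square integrable on every horizontal line by the Paley--Wiener theorem, which excludes~\eqref{eq:pers}.

Now let $\pi$ be an orthogonal representation of $SU(N)$ on a finite-dimensional real space $V$. Put $R(t)=\pi(U(t))$, $\cA=d\pi(-iH_0)$ and $\cB=d\pi(i\mu)$, so that $R'=(\cA+\e\cB)R$. Fix $v\in V$, $v\ne0$, and set
\[
S=\operatorname{span}\{R(t)^{-1}v:\ t\in I\}.
\]
By analyticity, $S$ is unchanged if $I$ is replaced by $\RR$. We claim that $S$ is invariant under $\pi$.

The $k$-th derivative of $R^{-1}v$ is $R^{-1}v_k$, where
\[
v_0=v,\qquad v_{k+1}=v_k'-(\cA+\e\cB)v_k .
\]
In an orthonormal basis of $V$, the entries of $v_k$ belong to $\cR$. Let $s=\dim S$, let $G$ be the matrix with columns $v_0,\dots,v_{s-1}$, and let $Q=\det G^{\top}G\in\cR$. The coordinates of $R^{-1}v$ in a basis of $S$ are linearly independent analytic functions, so their Wronskian is not identically zero. Hence $Q\not\equiv0$, and the columns of $G(t)$ form a basis of $R(t)S$ whenever $Q(t)\neq0$.

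Let $\Pi$ be the orthogonal projector onto $S$ and $P=R\Pi R^{-1}$. Where $Q\ne0$,
\[
P=G(G^{\top}G)^{-1}G^{\top},
\]
so $QP$ has entries in $\cR$. Moreover $P'=[\cA,P]+\e[\cB,P]$, and the maps $[\cA,\cdot]$ and $[\cB,\cdot]$ are skew-symmetric for the Hilbert--Schmidt product. Since $\e$ is not persistent, Proposition~\ref{pr:key} gives $[\cB,P]\equiv0$.

It follows that $P(t)=e^{t\cA}\Pi e^{-t\cA}$, and that $\Pi$ commutes with $e^{-t\cA}\cB e^{t\cA}$ for every $t$. Thus $\Pi$ commutes with the image under $d\pi$ of the Lie algebra generated by the matrices $\ad_{iH_0}^k(i\mu)$, $k\ge0$. This algebra is nonzero and is normalized by $iH_0$ and $i\mu$. By~\eqref{eq:cont} it is an ideal of the simple algebra $su(N)$, so it equals $su(N)$. The claim follows.

For (i), take the adjoint representation on $\isun$, which is irreducible, and $v=M$. For (ii), let $V$ be the space of functions on $SU(N)$ given by real polynomials of degree at most $d$, with the Haar scalar product and $(\pi(g)f)(h)=f(g^{-1}h)$. Suppose that a nonzero $f\in V$ vanishes along the trajectory, and take $v=f$. Since $(R(t)^{-1}f)(I_N)=f(U(t))$, every element of $S$ vanishes at $I_N$. But $\pi(g)^{-1}f\in S$ for every $g$, so $f(g)=0$ for every $g$, a contradiction.
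\eproof

\section{Solutions that are rational in the field}\label{sec:key}

Let $\HH$ denote the open upper half-plane. Besides the Phragm\'en--Lindel\"of principle, we use the following classical facts.
\begin{enumerate}
\item[(F1)] If an entire function is a quotient of two entire functions of finite order, it has finite order. The same holds for exponential type~\cite{Levin}.
\item[(F2)] If $k\ge2$ non-constant, non-negative subharmonic functions in $\CC$ are positive on pairwise disjoint sets, one of them has order at least $k/2$ (Denjoy--Carleman--Ahlfors). A non-constant subharmonic function in $\CC$ that is bounded above on a curve tending to infinity has order at least $1/2$ (Wiman). See~\cite[Chaps.~6 and~8]{Hayman}.
\item[(F3)] A holomorphic function $g\not\equiv0$ on $\HH$ is of \emph{bounded type} if it is a quotient of bounded holomorphic functions. Its \emph{mean type} $h(g)=\limsup_{\eta\to\infty}\eta^{-1}\log|g(i\eta)|$ is then finite, and is additive under products. If in addition $g$ is continuous on $\HH\cup\RR$, is bounded on $\RR$, and has $h(g)\le0$, then $g$ is bounded~\cite[Chap.~1]{dB}.
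\item[(F4)] A function that is holomorphic and of exponential type in the closed right half-plane, and is $O(e^{-c|\zeta|})$ on the imaginary axis for some $c>0$, vanishes identically (Carlson)~\cite[\S5.8]{Titchmarsh}.
\item[(F5)] A tempered entire field $f\not\equiv0$ of exponential type $\sigma$ is the Fourier transform of a distribution whose support has convex hull $[-\sigma,\sigma]$. Hence $f$ is a polynomial if $\sigma=0$, and the types of two such fields add under multiplication~\cite[Theorems~7.3.1 and~4.3.3]{Hormander}. If $|f|\le C$ on $\RR$, then $|f(z)|\le Ce^{\sigma|y|}$~\cite{Levin}.
\end{enumerate}

\noindent{\bf Proof of Proposition~\ref{pr:key}}
The subspace $W=\{w\in\RR^n: Be^{tA}w\equiv0\}$ is invariant under $A$ and is annihilated by $B$. So $W^\perp$ is invariant under both matrices, and the projection of $x$ onto $W^\perp$ satisfies all the hypotheses. We may therefore assume $W=0$. Taking real and imaginary parts, we then have
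\begin{equation}\label{eq:obs}
w\in\CC^n,\quad Be^{tA}w\equiv0\qquad\Longrightarrow\qquad w=0 .
\end{equation}
The norm of $x$ is constant on $\RR$, and we normalize it to $1$. The solution extends to an entire function with $x(\bar z)=\overline{x(z)}$. Since $\sum_jx_j(z)^2\equiv1$, we have $|x(z)|\ge1$ everywhere. By (F1), $x$ has finite order.

Write $x=p+q$, with $p$ in the kernel and $q$ in the range of $B$, and let $a=\|A\|$. Equation~\eqref{eq:x} gives
\begin{equation}\label{eq:split}
p'=A_0p+A_1q,\qquad |\e|\,|q|\le C\big(|x'|+|x|\big).
\end{equation}
Here $A_0$ and $A_1$ are blocks of $A$. The block $A_0$ is skew-symmetric, so $\|e^{\pm zA_0}\|\le e^{a|y|}$. Throughout, $C$ denotes constants that may change from line to line.

Steps 1--4 prove that $\e$ has exponential type. \emph{In these steps we suppose that it does not.} The idea is that $q$ must be small where $\e$ is large, and that this smallness propagates back to the real axis, in conflict with~\eqref{eq:obs}.

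\medskip\noindent\emph{Step 1: a level curve and a domain.}
Let $\nu\geq1$ be an integer larger than the orders of $\e$ and $x$. Let $m$ be the exponent in the temperedness bound, and put
\[
K=m+3\nu+2,\qquad F(z)=\frac{\e(z)\,e^{2iaz}}{(z+i)^K}.
\]
Choose $\ell_0>\sup_\RR|F|$. The function $F$ is unbounded in $\HH$, since otherwise $\e$ would have exponential type.

Let $u=\log^+(|F|/\ell_0)$ in $\HH$ and $u=0$ elsewhere. This function is subharmonic, locally Lipschitz and satisfies $0\le u\le C\jz^\nu$. The Caccioppoli inequality gives, for $r\ge1$,
\[
\int_{|z|<r}|\nabla u|^2\le Cr^{-2}\int_{|z|<2r}u^2\le Cr^{2\nu}.
\]
By Cauchy--Schwarz and a dyadic summation, $\jz^{-\nu-2}|\nabla u|$ is integrable over $\CC$. By the coarea formula we can choose $\ell>\ell_0$, not the modulus of a critical value of $F$, such that the level set $\Lambda=\{z\in\HH:|F(z)|=\ell\}$ satisfies
\begin{equation}\label{eq:length}
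\int_\Lambda\jz^{-\nu-2}\,|dz|<\infty .
\end{equation}
The set $\Lambda$ is a union of disjoint smooth curves and is closed in $\CC$.

Let $\Omega$ be the component of $\{z\in\HH:|F|<\ell\}$ adjacent to the real axis. Its boundary in $\HH$ is a nonempty union of components of $\Lambda$. Each of them has $\Omega$ on one side and $|F|>\ell$ immediately on the other side. None is a closed curve, since the maximum principle would place $\Omega$ inside it. So each tends to infinity in both directions and cuts off a domain $G_j\subset\HH$ disjoint from $\Omega$, and these domains are pairwise disjoint. Apply (F2) to the functions equal to $\log^+(|F|/\ell)$ on $G_j$ and to $0$ elsewhere. It shows that there are only finitely many such curves.

Join a real point $t_0$ to one of these curves by a compact arc through $\Omega$, and keep the part of $\Omega$ adjacent to $(t_0,\infty)$. If this part has another whole curve on its boundary, repeat the operation inside it with that curve. After finitely many cuts we obtain a domain $D\subset\Omega$ bounded by a half-line $[t_0,\infty)$, a compact arc, and a curve $\Gamma\subset\Lambda$ running from the end of the arc to infinity. It is a Jordan domain on the Riemann sphere, and
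\begin{equation}\label{eq:onD}
|\e(z)|\le\ell\,|z+i|^Ke^{2ay}\quad\text{on }\overline D,\qquad\text{with equality on }\Gamma .
\end{equation}

\medskip\noindent\emph{Step 2: $q$ is small on $\Gamma$.}
Parametrize $\Gamma$ by arc length as $z(s)$, $s\ge0$, and set
\[
\xi(z)=e^{-zA_0}p(z),\qquad X(s)=\max_{0\le s'\le s}\big(|\xi(z(s'))|+|q(z(s'))|\big).
\]
Let $s$ be large and $z=z(s)$. The part of $\Gamma$ that precedes $z$ contains an arc $E$ as in Lemma~\ref{lem:markov}. On this arc $1\le|x|\le e^{a(y+1)}X(s)$. The lemma yields
\[
|x'(z)|+|x(z)|\le C\jz^{2\nu}e^{ay}X(s).
\]
By~\eqref{eq:split} and the equality in~\eqref{eq:onD}, we obtain $|q(z)|\le C\jz^{2\nu-K}e^{-ay}X(s)$. Since $\xi'=e^{-zA_0}A_1q$, it follows that
\begin{equation}\label{eq:boot}
|q(z)|+|\xi'(z)|\le\chi(s)X(s),\qquad \chi(s)=C\langle z(s)\rangle^{-m-\nu-2}.
\end{equation}
The function $\chi$ tends to zero and is integrable by~\eqref{eq:length}. Choose a large $s_1$ with $\sup_{s\ge s_1}\chi\le\frac14$ and $\int_{s_1}^\infty\chi\le\frac14$. Integrating~\eqref{eq:boot} gives $X(s)\le X(s_1)+\frac12X(s)$ for $s\ge s_1$. So $X$ is bounded, and
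\begin{equation}\label{eq:qGamma}
|q(z)|\le C\jz^{-m-1}\qquad\text{on }\Gamma .
\end{equation}
In particular, $q$ is bounded on $\partial D$.

\medskip\noindent\emph{Step 3: $q$ is bounded in $D$.}
Every point of $\overline D$ can be joined to infinity within $\overline D$. So Lemma~\ref{lem:markov} and~\eqref{eq:onD} bound all derivatives of $\e$ there. Consequently, for each $f\in\cR$ there is an integer $L$ such that
\begin{equation}\label{eq:ring}
|f(z)|\le C|z+i|^Le^{Ly}\qquad\text{on }\overline D .
\end{equation}

Let $\Psi:\HH\to D$ be a conformal map. It extends to a homeomorphism of the closures on the sphere, and we normalize it by $\Psi(-1)=t_0$ and $\Psi(\infty)=\infty$. It then maps $(-1,\infty)$ onto $(t_0,\infty)$, and it extends by reflection to $\CC\setminus(-\infty,-1]$. Since $\Psi(\HH)\subset\HH$, the Herglotz representation reads
\[
\Psi(\zeta)=b_0+b\zeta+\int_{(-\infty,-1]}\frac{1+r\zeta}{r-\zeta}\,d\lambda(r),
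\]
with $b_0\in\RR$, $b\ge0$ and $\lambda$ a finite positive measure. By dominated convergence, for each $\delta>0$,
\begin{equation}\label{eq:Psi}
\Psi(\zeta)=b\zeta+o(|\zeta|)\qquad\text{as }\zeta\to\infty,\quad|\arg\zeta|\le\pi-\delta .
\end{equation}

We claim that $b=0$. Otherwise $\Psi(r\zeta)/(br)\to\zeta$ locally uniformly in $\HH$ as $r\to\infty$. By Rouch\'e's theorem, $D$ then contains all points of large modulus in the sector $\delta\le\arg z\le\pi-\delta$, so $F$ is bounded in that sector. Take $\delta<\pi/(2\nu)$. The Phragm\'en--Lindel\"of principle bounds $F$ in the two remaining sectors of $\HH$. This contradicts the unboundedness of $F$ and proves the claim.

Let $f\in\cR$, $f\not\equiv0$. The function $e^{iLz}(z+i)^{-L}$ is bounded in $\HH$, so~\eqref{eq:ring} shows that $f\circ\Psi$ is of bounded type. By~\eqref{eq:ring}, \eqref{eq:Psi} and symmetry about the real axis,
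\[
\log|f(\Psi(\zeta))|\le o(|\zeta|)\qquad\text{in the closed right half-plane}.
\]
Hence $h(f\circ\Psi)\le0$. If the inequality were strict, $f\circ\Psi$ would decay exponentially on both halves of the imaginary axis, and (F4) would give $f\equiv0$. Thus $h(f\circ\Psi)=0$.

Each nonzero component $q_j$ of $q$ is a quotient of two elements of $\cR$. So $q_j\circ\Psi$ is of bounded type and has mean type zero. By Step 2 and (F3), $q$ is bounded in $D$.

\medskip\noindent\emph{Step 4: return to the real axis.}
Let $\widetilde D$ be the union of $D$, its mirror image and $(t_0,\infty)$. The function $q$ is bounded in $\widetilde D$. By~\eqref{eq:qGamma}, $|z^{m+1}q_j(z)|\le C_1$ on $\partial\widetilde D$ for some $C_1>0$. The function equal to $\log^+(|z^{m+1}q_j|/C_1)$ in $\widetilde D$ and to $0$ elsewhere is subharmonic in $\CC$. It grows at most logarithmically and vanishes on $\Gamma$, so by (F2) it is identically zero. Therefore $q(t)=O(t^{-m-1})$, and
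\[
Bx(t)\to0,\qquad x'(t)-Ax(t)=\e(t)Bx(t)\to0\qquad\text{as }t\to+\infty .
\]
Choose $t_k\to+\infty$ such that $x(t_k)$ converges to a unit vector $w$. By variation of constants, $x(t_k+t)\to e^{tA}w$ for each $t$. Hence $Be^{tA}w\equiv0$, contrary to~\eqref{eq:obs}. We conclude that $\e$ has exponential type.

\medskip\noindent\emph{Step 5: fields of exponential type.}
Let $\sigma$ be the type of $\e$. Suppose first that $\e$ is a polynomial. Then $x$ is rational, entire and bounded on $\RR$, hence constant. Since $Ax+\e Bx=0$ and $Bx\ne0$, the field is constant, and so it is persistent.

Otherwise $\sigma>0$ by (F5), and $x$ has exponential type by (F1). Let $\tau_1\geq0$ be the type of $q$, that is, the largest type of a component. By (F5), $|q(z)|\le Ce^{\tau_1|y|}$, and $\e Bx=\e Bq$ has type exactly $\sigma+\tau_1$.

In a basis of eigenvectors of $A_0$, each coordinate $g$ of $p$ satisfies
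\[
g'=-i\omega g+O(e^{\tau_1y})\qquad(y\ge0)
\]
for some real $\omega$. All estimates in this step are uniform in $t$. If $\omega\le\tau_1$, integration upwards from the real axis gives $g=O((1+y)e^{\tau_1y})$. If $\omega>\tau_1$, then $(e^{i\omega z}g)'=O(e^{(\tau_1-\omega)y})$. In that case $e^{i\omega z}g$ has a limit as $y\to\infty$, which is independent of $t$ and is approached at the rate $e^{(\tau_1-\omega)y}$. Altogether,
\[
x(z)=\sum_{\omega>\tau_1}w_\omega e^{-i\omega z}+O\big((1+y)e^{\tau_1y}\big)\qquad(y\ge0),
\]
where the sum is finite and the vectors $w_\omega\in\CC^n$ satisfy $Bw_\omega=0$.

Because $\e Bx=x'-Ax$, the type of $x$ is at least $\sigma+\tau_1$. So some $w_\omega$ is nonzero, and the largest such frequency $\tau$ satisfies $\tau\ge\sigma+\tau_1$. Cauchy's estimates allow us to differentiate the expansion for $y\ge1$. For some $\tau'<\tau$ we get
\[
\e(z)Bx(z)=-(i\tau+A)w_\tau\,e^{-i\tau z}+O(e^{\tau'y}).
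\]
The vector $(i\tau+A)w_\tau$ is nonzero, since otherwise $Be^{tA}w_\tau=e^{-i\tau t}Bw_\tau=0$, contrary to~\eqref{eq:obs}. As $|Bx|\le Ce^{\tau_1y}$, we obtain
\[
|\e(z)|\ge c\,e^{(\tau-\tau_1)y}\ge c\,e^{\sigma y}
\]
for all large $y$, uniformly in $t$. Together with symmetry about the real axis, this is~\eqref{eq:pers}.
\eproof

\section{System dependent singular fields}

The next result shows that the exception for persistent fields is necessary, and that analyticity in a strip does not suffice.

\begin{thm}\label{th:sharp}
\begin{enumerate}
\item[(i)] Let $\Xi=-\Xi$ be a finite nonempty set of real frequencies. There is a controllable system with $N=|\Xi|+2$ levels for which every real field $\e(t)=\sum_{\omega\in\Xi}\alpha_\omega e^{-i\omega t}$ is singular on every $[0,T]$.
\item[(ii)] There is a controllable four-level system for which $\e(t)=\sech t$ is singular on every $[0,T]$.
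\end{enumerate}
In both cases $H_0$ and $\mu$ can be taken real and symmetric.
\end{thm}

\bproof
It is enough to find a nonzero solution of $i\psi'=(H_0-\e\mu)\psi$ with $\psi^*\mu\psi\equiv0$. The traceless part of $\psi(0)\psi(0)^*$ is then nonzero and orthogonal to every $\hmu(t)$.

For convenience we allow $H_0$ to have a trace. Subtracting it changes $\psi$ only by a phase. Controllability follows if the complex Lie algebra $\mathfrak g$ generated by $H_0$ and $\mu$ contains $sl(N,\CC)$. If $X\in\mathfrak g$ is Hermitian, then $\mathfrak g$ contains the components of each of its elements in the eigenspaces of $\ad X$. We write $E_{jk}=e_je_k^*$ and $X_{jk}=E_{jk}+E_{kj}$.

(i) Take a basis consisting of $e_a$, $e_b$ and $e_\omega$, $\omega\in\Xi$. Choose $\kappa>\max_\Xi|\omega|$ and set
\[
\mu=X_{ab},\qquad H_0=2\kappa E_{bb}+\sum_\omega\big(\omega E_{\omega\omega}+X_{b\omega}\big),\qquad
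\psi=e_a+\sum_\omega\alpha_\omega e^{-i\omega t}e_\omega .
\]
The $e_b$ components of $H_0\psi$ and $\e\mu\psi$ both equal $\e$. So $\psi$ is a solution, and $\psi^*\mu\psi=0$.

Let $f_\pm=(e_a\pm e_b)/\sqrt2$. The components of $H_0$ for the eigenvalues $\pm2$ of $\ad\mu$ are $-\kappa f_\pm f_\mp^*$. They generate the algebra $sl(2,\CC)$ of the plane spanned by $e_a,e_b$, so $E_{ab},E_{ba}\in\mathfrak g$. The component for the eigenvalue $0$ is
\[
H_1=\kappa(E_{aa}+E_{bb})+\sum_\omega\omega E_{\omega\omega},
\]
and the remainder is $\sum_\omega X_{b\omega}$. The matrices $E_{b\omega}$ and $E_{\omega b}$ are eigenvectors of $\ad H_1$ with the pairwise distinct eigenvalues $\pm(\kappa-\omega)$. Hence they all lie in $\mathfrak g$. With $E_{ab}$ and $E_{ba}$ they generate $sl(N,\CC)$.

(ii) We embed the classical two-level solution for a hyperbolic secant pulse~\cite{MH} in a four-level system. Set
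\[
\mu=X_{12}+2X_{34},\qquad H_0=X_{23}+2E_{33},\qquad
\psi=\big(i\tanh t,\ \sech t,\ 0,\ \tfrac12\big)^{\top}.
\]
Then $\mu\psi=(\sech t,\,i\tanh t,\,1,\,0)^{\top}$ and $H_0\psi=(0,0,\sech t,0)^{\top}$. It follows that $\psi$ is a solution and that $\psi^*\mu\psi=0$.

The vectors $f_\pm=(e_1\pm e_2)/\sqrt2$ and $g_\pm=(e_3\pm e_4)/\sqrt2$ are eigenvectors of $\mu$, with eigenvalues $\pm1$ and $\pm2$. The component of $H_0$ for the eigenvalue $0$ of $\ad\mu$ is $H_1=E_{33}+E_{44}$. The components of $H_0$ for the eigenvalues $\pm1$ of $\ad H_1$ are $E_{32}$ and $E_{23}$. In
\[
E_{32}=\tfrac12(g_++g_-)(f_+-f_-)^*
\]
the four terms have the distinct eigenvalues $\pm1,\pm3$ under $\ad\mu$, and the same holds for $E_{23}$. So $\mathfrak g$ contains all $gf^*$ and $fg^*$ with $f\in\{f_\pm\}$, $g\in\{g_\pm\}$. These generate $sl(4,\CC)$.
\eproof

\begin{rem}
After rescaling time and the Hamiltonians, (ii) applies to $\sech(t/\tau)$ for every $\tau>0$. These fields satisfy~\eqref{eq:spec} with $\alpha=1$ and any $c<\pi\tau$. The condition $\alpha>1$ is therefore sharp. Note also that each nonzero field in (i) becomes non-singular for all controllable systems when it is multiplied by a Gaussian envelope of any width.
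\end{rem}

\section{Landscapes and way-points}

Theorem~\ref{th:main} holds at every nonzero element of a vector space of fields. It therefore applies to the critical points of $J$ in that space, which a generic statement would miss.

Fix $T>0$. A \emph{pulse space} is a real Hilbert space $\cE$ of pulses such that the restriction map $\iota:\cE\to L^2(0,T)$ is continuous and has dense range. Two examples are the following.
\begin{enumerate}
\item[(a)] The real functions in $L^2(\RR)$ whose spectrum lies in a fixed bounded symmetric set of positive measure, with the $L^2(\RR)$ norm.
\item[(b)] The functions $g*w$, where $g$ is a fixed Gaussian and $w\in L^2(0,T)$ is real, with the norm of $w$.
\end{enumerate}
To check density, let $f\in L^2(0,T)$ be orthogonal to the range of $\iota$. In case (a), the entire function $\widehat f$ vanishes on a set of positive measure. In case (b), the convolution of $f$ with the reflected Gaussian is entire and vanishes on $(0,T)$. In both cases $f=0$.

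\begin{thm}\label{th:land}
Assume~\eqref{eq:cont}. Let $T>0$, let $\cE$ be a pulse space and let $\e_0$ be a pulse, possibly zero. Consider the control map and $J$ on the affine space $\e_0+\cE$.
\begin{enumerate}
\item[(i)] The control map is a submersion at every $\e\ne0$. Such a field is critical for $J$ if and only if $[\rho_0,U(T)^*OU(T)]=0$. If it is critical, then either it attains the maximum of~\eqref{eq:J} over all of $SU(N)$, or the Hessian of $J$ has a positive direction.
\item[(ii)] The zero field is the only possible trap. If $\e_0\notin\cE$, there are no singular points and no traps.
\item[(iii)] Let $\rho_0$ and $O$ be rank one projectors. Start the gradient flow $d\e_s/ds=\nabla J(\e_s)$ at a field whose yield exceeds that of the zero field. Then either $\e_s-\e_0$ is unbounded in $\cE$, or $\e_s$ converges exponentially fast to a field with $J=1$.
\end{enumerate}
\end{thm}

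\bproof
If the differential~\eqref{eq:diff} is not onto, there is a nonzero $Z\in\isun$ such that $\Tr(Z\hmu(\cdot))$ is orthogonal to $\iota(\cE)$. By density this function vanishes on $[0,T]$. For $\e\ne0$ this contradicts Theorem~\ref{th:main}.

Put $O_T=U(T)^*OU(T)$. By~\eqref{eq:diff},
\begin{equation}\label{eq:grad}
\nabla J=\iota^*\Tr\big(Z_\e\hmu(\cdot)\big),\qquad Z_\e=i[\rho_0,O_T],
\end{equation}
which gives the description of the critical points. Their classification is the usual kinematic one. Let $r_j$ and $o_j$ be the eigenvalues of $\rho_0$ and $O_T$ in a common eigenbasis. If they are similarly ordered, $J$ is maximal over $SU(N)$ by von Neumann's trace inequality. If not, $(r_j-r_k)(o_j-o_k)<0$ for some $j,k$. A rotation through an angle $\phi$ in the corresponding plane then increases $J$ by $|(r_j-r_k)(o_j-o_k)|\sin^2\phi$. This curve lifts through the submersion, which proves (i). Statement (ii) follows, because $0\in\e_0+\cE$ only if $\e_0\in\cE$.

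For (iii), the gradient is smooth and bounded, so the flow exists for all $s\ge0$. Suppose that it is bounded, and let $J_1$ be the initial yield. The flow stays in a set
\[
\mathcal K=\{\e\in\e_0+\cE:\ \|\e-\e_0\|_\cE\le C,\ J(\e)\ge J_1\},
\]
which does not contain the zero field. Weak convergence of fields in $L^2(0,T)$ implies uniform convergence of their propagators, by the Arzel\`a--Ascoli theorem applied to~\eqref{eq:prop}. So $\mathcal K$ is weakly sequentially compact. For $\e\in\mathcal K$ and $\|Z\|=1$, the quantity $\|\iota^*\Tr(Z\hmu(\cdot))\|_\cE$ is positive by (i) and is weakly sequentially continuous. It therefore has a positive minimum.

For rank one projectors, $\|Z_\e\|^2=2J(1-J)$ in the Hilbert--Schmidt norm. Since $J_1>0$, formula~\eqref{eq:grad} gives
\[
c\,(1-J)\le\|\nabla J\|_\cE^2\le C\,(1-J)\qquad\text{on }\mathcal K
\]
with $c>0$. The first inequality yields $1-J(\e_s)\le e^{-cs}$. The second then shows that the speed of the flow decays exponentially.
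\eproof

\begin{rem}
The bias $\e_0$ in (ii) may be arbitrarily weak. In example (a), any nonzero Gaussian will do. The unbounded alternative in (iii) cannot be excluded in general: it must occur when perfect transfer is impossible in time $T$.
\end{rem}

We finally return to the way-points of~\cite{HRT}. That paper proves by compactness that a finite dipole independent list exists, and it constructs one for dipoles with no vanishing off-diagonal entry. One trajectory of one reference system provides such a list without any restriction on the nonzero dipole.

\begin{thm}\label{th:way}
Let $U(t)$ be the propagator of a controllable $N$-level system driven by a nonzero pulse, and let $k=2N^2-3$. For $(t_1,\dots,t_k)$ outside a closed null subset of $\RR^k$, the matrices $W_j=U(t_j)$ have the following property: for every nonzero $M\in\isun$, the matrices $W_j^*MW_j$ span $\isun$. Thus, for any $N$-level system with nonzero traceless dipole, any integrable field whose propagator visits all the $W_j$ during $[0,T]$ is non-singular on $[0,T]$.
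\end{thm}

\bproof
We use a standard dimension count, as in~\cite{Sontag02}. Let $\Sigma$ be the product of two unit spheres of $\isun$. It is compact and has dimension $2N^2-4=k-1$. For $\theta=(Z,M)\in\Sigma$, put
\[
f(\theta,t)=\Tr\big(ZU(t)^*MU(t)\big).
\]
The property fails exactly when $f(\theta,t_1)=\dots=f(\theta,t_k)=0$ for some $\theta$. This defines a closed subset of $\RR^k$.

By Theorem~\ref{th:main}, each $f(\theta,\cdot)$ is a nonzero analytic function, so its zeros have finite multiplicity. Every solution $(\theta,t_1,\dots,t_k)$ therefore lies in one of the countably many sets
\[
\big\{\partial_t^{n_j}f(\theta,t_j)=0,\quad \partial_t^{n_j+1}f(\theta,t_j)\ne0,\quad j=1,\dots,k\big\},\qquad n_j\ge0 .
\]
By the implicit function theorem, each of these sets is a manifold of dimension $k-1$. Its projection to $\RR^k$ has measure zero.
\eproof

\section{Conclusion and discussion}

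For closed $N$-level systems with one control, the implication from controllability to non-singularity is false for general fields, but it holds for every nonzero entire pulse of finite order and finite energy. The same pulse works for all controllable systems, in all dimensions and on all time intervals. In a pulse space, the non-singularity hypothesis of landscape analysis can therefore fail only at the zero field.

The results are qualitative. We give no lower bound on the smallest singular value of the differential, and it must degenerate along pulses that approach a singular field in $L^2(0,T)$. Theorem~\ref{th:land} uses an infinite-dimensional space of variations, and it does not exclude traps created by a fixed finite parametrization or by an energy constraint. Finally, Theorems~\ref{th:main} and~\ref{th:sharp} leave undecided the persistent fields that are not finite sums of sinusoids. We do not know whether any tempered field of this kind is singular for a controllable system.

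\end{document}
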